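# Classification with a depth in place of the potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pot-pot plot represents a point by its prior-weighted class densities, and the $DD$-plot represents it by its depths. The first plot supports a Bayes-optimal rule for all densities, while the second is known to do so only under symmetry assumptions. We ask whether some depth function can do as well as the potential. In every dimension $d\ge2$ the answer depends on the modulus of continuity of the depth, and the threshold is exactly Lipschitz continuity. A Lipschitz depth separates a class optimally from its mirror images only if the class density is a function of the depth. In particular, all Lipschitz depths fail in one fixed location model. For every weaker modulus we construct an affine invariant, weakly continuous depth with smooth, strictly convex regions whose $DD$-plot attains the Bayes risk for all densities. Polynomial separation of its rounded sample plot is strongly Bayes consistent for any number of classes.

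**Key words:** Potential functions, pot-pot plot, $DD$-plot, data depth, Bayes consistency, sufficiency.

**Mathematics Subject Classification:** 62H30, 62G20, 62B05

## 1 Introduction

Many procedures of supervised classification work in two stages. First, each of $q$ classes gives a score to a point $x\in\mathbb R^d$, using only its own distribution. Then the classes are separated on the $q$-dimensional plot of these scores. No separator can recover information that was lost in the first stage.

A well-known choice of score is a *depth function*, which leads to the $DD$-classifiers of Li et al. (2012) and Lange et al. (2014). Pokotylo and Mosler (2016) use instead the *potential*, a class density multiplied by its prior probability, and estimate it by a kernel. On the resulting *pot-pot plot* of exact potentials, the Bayes rule is the diagonal. They contrast this with the $DD$-plot, whose consistency had been established for unimodal elliptical classes, and attribute the difference to the unimodal shape of depth functions.

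This raises a question. *Can a depth function, with its nested convex regions, replace the potential for all distributions, however multimodal they are?* Shape alone does not decide the matter, since the separator on the plot is arbitrary. We show that the obstacle is Lipschitz continuity.

Our results, for $d\ge2$, are the following.

- A locally Lipschitz score separates a class optimally from all its point reflections if and only if the density is a function of the score. For the Mahalanobis depth, ellipticity is thus necessary as well as sufficient.
- There is a single smooth location model in which the $DD$-plot of every locally Lipschitz depth misses the Bayes risk.
- For every modulus of continuity weaker than Lipschitz there is a depth $D$ with this modulus, and a single function $\Psi$, such that *every* density satisfies
$$f(x)=(\det\Sigma)^{-1/2}\,\Psi\bigl(D(x|f)\bigr)\quad\text{almost everywhere},$$
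where $\Sigma$ is a scatter matrix of $f$. The depth has smooth, strictly convex regions and may be taken arbitrarily close to the Mahalanobis depth.
- This depth yields a $DD$-classifier that is strongly Bayes consistent for all densities, without moment conditions or sample splitting.

Section 2 fixes the notation and reviews earlier work. Section 3 treats Lipschitz scores, and Section 4 constructs the new depth. Consistency and the resulting dichotomy (Theorem 5.2) are proved in Section 5. Section 6 contains final remarks.

## 2 Classification on a plot of scores

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,q\}$, $q\ge2$. Class $j$ has prior probability $p_j>0$ and distribution $P_j$ with density $f_j$. A classifier $g$ has risk $R(g)=\Pr(g(X)\ne Y)$, and $R^*$ denotes the Bayes risk. "Almost everywhere" (a.e.) refers to Lebesgue measure $\lambda$.

A *plot* is a Borel map $W=(T_1,\dots,T_q):\mathbb R^d\to\mathbb R^q$. Let $R^*(W)$ be the Bayes risk of $(W(X),Y)$. We call the plot *lossless* if $R^*(W)=R^*$. If $f_j=\psi_j\circ T_j$ a.e. with Borel functions $\psi_j$, the plot is lossless for all priors, since transforming its axes gives the exact pot-pot plot. For two classes with equal priors, the rule that chooses class 1 when $W\in B$ has excess risk

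$$R-R^*=\frac12\int_{\{W\notin B\}}(f_1-f_2)_+\,d\lambda+\frac12\int_{\{W\in B\}}(f_2-f_1)_+\,d\lambda. \tag{2.1}$$

To avoid moment conditions, we scale the data by the $t$-functional $(\mu_P,\Sigma_P)$ of location and scatter with two degrees of freedom. Its domain $\mathcal P$ consists of the laws that give mass less than $(2+k)/(2+d)$ to every affine subspace of dimension $k<d$. In particular, $\mathcal P$ contains all laws with densities. We use the following facts from Dudley et al. (2009): $\mathcal P$ is weakly open, $\Sigma_P$ is positive definite, and $(\mu_P,\Sigma_P)$ is affine equivariant and weakly continuous on $\mathcal P$. Put

$$z_P(x)=\Sigma_P^{-1/2}(x-\mu_P).$$

For $h>0$, let $f_{P,h}$ be the density of $P*N(0,h^2\Sigma_P)$. Let $f_{P,0}$ be the density of $P$, if there is one. Then $p_jf_{P_j,h}$ is the separately scaled Gaussian potential of Pokotylo and Mosler (2016).

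A *depth* is a function $D(x|P)\in[0,1]$ such that

- $D(x|P)$ is unchanged when the same regular affine map is applied to $x$ and $P$;
- $D(\cdot|P)$ is not identically zero, and its regions $\{D(\cdot|P)\ge t\}$, $t>0$, are compact and convex.

Such a function vanishes at infinity, is nonincreasing on rays from a deepest point, and is maximal at the center of a centrally symmetric law; cf. Zuo and Serfling (2000). An example is the Mahalanobis depth $(1+|z_P(x)|^2)^{-1}$. A depth is *weakly continuous* if $P\mapsto D(x|P)$ is weakly continuous for each $x$. Its *$DD$-plot* (Liu et al., 1999) is the plot with $T_j=D(\cdot|P_j)$.

The known optimality results for $DD$-plots give sufficient conditions. Ghosh and Chaudhuri (2005) and Li et al. (2012) treat unimodal elliptical classes. Lange et al. (2014) add pairs whose Bayes boundary is a hyperplane of mirror symmetry, and Dutta et al. (2016) cover general elliptical classes with the spatial depth. Beyond such models, consistency has been obtained by changing the procedure. Dutta et al. (2016) localize the depth until it behaves like a density, which gives up convex regions. Paindaveine and Van Bever (2015) symmetrize the sample about each query point and let the deepest observations vote, which gives up the plot. We know of no earlier depth whose $DD$-plot is always lossless in dimension $d\ge2$, and of no obstruction valid for all depths of a given regularity.

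Our dichotomy has a classical analogue in the theory of sufficiency. A locally Lipschitz real sufficient statistic for a sample forces an exponential family (Hipp, 1974), whereas a continuous real statistic can be one-to-one almost everywhere (Denny, 1964). The device of Section 4, moving a contour by changing the probabilities of binary digits, comes from Katok's example of a foliation that is not absolutely continuous, as presented by Milnor (1997). What we add to that device is (1) convexity and affine invariance, (2) an encoding of the potentials that is continuous in $P$, and (3) a prescribed modulus of continuity.

## 3 Lipschitz scores

Let $d\ge2$. Let $f$ be a density that is continuous at almost every point, and let $T:\mathbb R^d\to[0,\infty)$ be locally Lipschitz and vanish at infinity. For $b\in\mathbb R^d$, consider the *mirror problem*

$$f_1=f,\qquad f_2=f(b-\cdot),\qquad p_1=p_2=\tfrac12,\qquad W_b=\bigl(T,\;T(b-\cdot)\bigr).$$

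If $T$ is a depth of $f$, then $W_b$ is the $DD$-plot of this problem. If $f$ is even, the two classes differ by a shift.

Call $(x,y)$ a *conflicting pair* if

- $f$ is continuous at $x$ and at $y$, with $f(x)>f(y)$;
- $T(x)=T(y)$, and $T$ is differentiable at both points with linearly independent gradients.

Such a pair causes a loss that persists under perturbations of the plot. For the tools from geometric measure theory used below, see Evans and Gariepy (1992).

**Lemma 3.1.** *Assume that a conflicting pair exists. Then there are a nonempty open set $O\subset\mathbb R^d$, a ball $V$ and constants $c,\delta>0$ with the following property. Let $b\in O$, and let $W'$ be a plot whose two components are $L$-Lipschitz on $V$ and which satisfies $|W'-W_b|\le\delta$ on $V$. Then, in the mirror problem with parameter $b$,*
$$R^*(W')-R^*\ge c/L^2 .$$

**Proof:** Put $b_0=x+y$ and $w_0=W_{b_0}(x)=W_{b_0}(y)$. The differential of $W_{b_0}$ at $x$ has rows $\nabla T(x)$ and $-\nabla T(y)$, so its rank is two. Choose a $(d-2)\times d$ matrix $\Lambda$ with orthonormal rows such that
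$$\Phi(z)=\bigl(W_{b_0}(z)-w_0,\;\Lambda(z-x)\bigr)$$
has an invertible differential $A$ at $x$. Do the same at $y$, and take $\alpha>0$ such that both inverse differentials have norm at most $1/\alpha$.

Let $V_x,V_y$ be the closed balls of radius $r$ about $x,y$, and put $\gamma=(f(x)-f(y))/2$. Fix $r$ so small that

- $|\Phi(z)-A(z-x)|\le\alpha r/2$ on $V_x$, and likewise on $V_y$;
- $f(x')-f(y')\ge\gamma$ whenever $|x'-x|\le2r$ and $|y'-y|\le 2r$.

Let $V$ contain both balls, and define $\delta$ by $(2+\sqrt d)\delta=\alpha r/2$. Let $O$ be an open ball about $b_0$, of radius at most $r$, so small that $|W_b-W_{b_0}|\le\delta$ on $V$ for $b\in O$. For these $b$ we have $f_1-f_2\ge\gamma$ on $V_x$ and $f_2-f_1\ge\gamma$ on $V_y$.

Define $\Phi'$ like $\Phi$, with $W'$ in place of $W_{b_0}$. For $w\in[-\delta,\delta]^d$, the continuous map
$$z\mapsto x+A^{-1}\bigl(w+A(z-x)-\Phi'(z)\bigr)$$
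sends $V_x$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi'(z)=w$. Hence $\Phi'(V_x)\supset[-\delta,\delta]^d$.

By Hadamard's inequality the Jacobian of $\Phi'$ is at most $L^2$ in absolute value. Put $Q=w_0+[-\delta,\delta]^2$. For every Borel set $B\subset\mathbb R^2$, the area formula gives
$$L^2\,\lambda\bigl(V_x\cap\{W'\notin B\}\bigr)\ge(2\delta)^{d-2}\operatorname{area}(Q\setminus B).$$
In the same way, $L^2\lambda(V_y\cap\{W'\in B\})\ge(2\delta)^{d-2}\operatorname{area}(Q\cap B)$. Adding these inequalities and using (2.1) proves the claim with $c=\gamma(2\delta)^d/2$. $\square$

**Lemma 3.2.** *Assume that no conflicting pair exists. Then, for all but countably many $t$, $f$ takes at most one value at its continuity points in $\{T=t\}$.*

**Proof:** By the theorems of Rademacher and Whitney, there are $C^1$ functions $\tilde T_1,\tilde T_2,\dots$ such that, at almost every point, $T$ is differentiable and $(T,\nabla T)=(\tilde T_i,\nabla\tilde T_i)$ for some $i$. Call such a point *regular* if, in addition, $f$ is continuous there and $\nabla T\neq0$.

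The integral of $|\nabla T|$ over the non-regular points is zero. Let $G$ be the set of those $t\in(0,\max T)$ for which $\mathcal H^{d-1}$-almost every point of $\{T=t\}$ is regular. By the coarea formula, $G$ has full measure in this interval.

Fix $t\in G$. We claim that the gradients at the regular points of level $t$ span $\mathbb R^d$. Otherwise they are all orthogonal to some $v\ne0$. Let $\pi$ be the orthogonal projection along $v$. Since $T$ vanishes at infinity, every line that meets the nonempty open set $\{T>t\}$ meets $\{T=t\}$. So $\pi(\{T=t\})$ has positive $(d-1)$-dimensional measure.

On the other hand, the non-regular points of this level project to a null set. Each regular point of the level lies on one of the $C^1$ hypersurfaces $\{\tilde T_i=t,\ \nabla\tilde T_i\ne0\}$ and is a critical point of the restriction of $\pi$ to it. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, these points also project to a null set. This contradiction proves the claim.

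Two regular points of level $t$ with independent gradients have the same value of $f$, since they are not conflicting. If their gradients are parallel, we compare both with a third regular point whose gradient is not parallel to theirs. Thus $f$ has a single value $\psi_0(t)$ at all regular points of level $t$.

Now let $x$ be a continuity point of $f$ that is not a local maximum of $T$. Every open ball $V$ about $x$ contains a point $x'$ with $T(x')>T(x)$. If $T(x)<t<T(x')$, all sufficiently small translates of the segment $[x,x']$ cross the level $t$ inside $V$. Therefore $\mathcal H^{d-1}(V\cap\{T=t\})>0$, and for $t\in G$ we obtain $\psi_0(t)\in f(V)$. Shrinking $V$ gives
$$f(x)=\lim_{t\downarrow T(x),\ t\in G}\psi_0(t),$$
which depends on $T(x)$ only.

Finally, $T$ takes only countably many values at local maxima, since each such value is its maximum over a ball with rational center and radius. $\square$

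**Theorem 3.3 (Lipschitz scores).** *Exactly one of the following holds.*

*(a) $f=\psi\circ T$ a.e. for some Borel function $\psi$, and $W_b$ is lossless for every $b$.*

*(b) $W_b$ fails to be lossless for all $b$ in a nonempty open set.*

**Proof:** Assume that (b) fails, so that $W_b$ is lossless for a dense set of $b$. We have to construct $\psi$. Lemma 3.1, with $W'=W_b$, excludes conflicting pairs. Hence Lemma 3.2 applies.

Let $S$ be one of the countably many exceptional level sets, and put
$$J(b)=\int 1_S(z)\,1_S(b-z)\,|f(z)-f(b-z)|\,dz .$$
The plot $W_b$ is constant on $S\cap(b-S)$. The reflection $z\mapsto b-z$ preserves this set and changes the sign of $f_1-f_2$. By (2.1), every rule on the plot therefore has excess risk at least $J(b)/4$. So $J$ vanishes on a dense set.

Translation is continuous in $L^1_{\rm loc}$, and Fatou's lemma along a.e. convergent subsequences shows that $J$ is lower semicontinuous. Thus $J\equiv0$. Integrating over $b$ yields $\int_S\int_S|f(z)-f(z')|\,dz\,dz'=0$, so $f$ is a.e. constant on $S$.

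We conclude that, outside a null set, $f=\psi\circ T$ for some function $\psi$. By Lusin's theorem, almost all of the remaining set is covered by compact subsets $K_1\subset K_2\subset\dots$ on which $f$ is continuous. Then $\psi$ is continuous on each compact set $T(K_i)$. Setting $\psi=0$ outside their union makes it Borel. $\square$

**Examples**

- The Mahalanobis $DD$-plot is lossless in all mirror problems of $f$ if and only if $f$ is elliptical. Unimodality plays no role.
- The separately scaled pot-pot plot with fixed bandwidth $h>0$ is lossless in all mirror problems of $f$ if and only if $f$ is a.e. a function of $f_{P,h}$, where $P$ has density $f$.

We now turn to arbitrary depths. In the next theorem, the depth need only be defined for the laws that occur. A *classifier on the sample $DD$-plot* is a Borel function of the depths of $x$ with respect to the empirical class distributions. This function may depend on the training data in any way.

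**Theorem 3.4 (A location model).** *Let $P$ have density $f(x)=x_1^2(2\pi)^{-d/2}e^{-|x|^2/2}$, $d\ge2$. Let $D$ be a depth for which $D(\cdot|P)$ is locally Lipschitz. Then, for all $b$ in a nonempty open set, the following holds for the classes $f$ and $f(\cdot-b)$ with equal priors.*

*(a) The $DD$-plot is not lossless.*

*(b) Suppose that, almost surely, the sample depths converge pointwise to the population depths and eventually have a common Lipschitz constant on each ball. Then the risks $R_n$ of any classifiers on the sample $DD$-plots satisfy $\liminf R_n>R^*$ almost surely.*

**Proof:** The function $T=D(\cdot|P)$ is even, so $W_b$ is the $DD$-plot and $T(0)=\max T>0$. For each $t\in(0,T(0))$, the level set $\{T=t\}$ meets the positive $x_1$-axis, where $f>0$. It also meets the $x_2$-axis, where $f=0$. By Lemma 3.2 a conflicting pair exists.

Part (a) follows from Lemma 3.1 with $W'=W_b$. In (b) the sample plots converge uniformly on $V$, so the lemma eventually applies to all of them with the same $L$. $\square$

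Both parts cover the Mahalanobis, projection and zonoid depths. Indeed, their reciprocals are convex, and convex functions that converge pointwise to a finite limit are eventually equi-Lipschitz on every ball. Part (a) also covers the halfspace depth, since the one-dimensional projections of $P$ have uniformly bounded densities.

The assumption $d\ge2$ cannot be dropped. On the line, the halfspace depth of a continuous distribution function $F$ is $\min(F,1-F)$, which is Lipschitz when the density is bounded.

**Proposition 3.5 (Dimension one).** *For $d=1$, the halfspace $DD$-plot of any two densities is lossless for all priors.*

**Proof:** The transformation $(F_1+F_2)/2$ preserves both depths and is one-to-one outside a set of probability zero. So we may assume that $F_1(x)+F_2(x)=2x$ on $[0,1]$. Let $E=\{x:F_1(x)+F_1(1-x)=1\}$. Discard the isolated points of $E$ and the points where $F_1$ is not differentiable.

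Suppose that two remaining points $x<y$ have the same depths. For each $j$, either $F_j(x)=F_j(y)$ or $F_j(x)+F_j(y)=1$. If the first case occurs for some $j$, then $F_j'(x)=F_j'(y)=0$. Otherwise $y=1-x$ and $x\in E$, and differentiating along $E$ gives $F_1'(x)=F_1'(y)$.

As $F_1'+F_2'=2$, in either case both densities agree at $x$ and $y$. Thus they are a.e. functions of the plot, and these functions can be chosen Borel as in Theorem 3.3. $\square$

## 4 A depth that contains the potentials

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. In this section we assume that $d\ge2$ and

$$\omega(\delta)/\delta\to\infty\qquad(\delta\downarrow0). \tag{4.1}$$

The divergence may be arbitrarily slow. We also fix $0<\varepsilon\le1/20$. The plan is to deform the Mahalanobis ellipsoids slightly, so that the binary digits of the outlyingness of a point record how $P$ looks from the direction of that point.

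For $X\sim P\in\mathcal P$, put $Z=z_P(X)$ and $U=Z/\sqrt{1+|Z|^2}$. For a unit vector $\theta$ and integers $k,l\ge0$, define
$$a_{kl}(\theta)=(k+1)^{-2}\,E\bigl[(\theta^TU)^k\,|U|^l\bigr].$$
This is a polynomial in $\theta$ of degree at most $k$. Along a great circle, parametrized by arc length, $a_{kl}$ and its first two derivatives are bounded by 1 in absolute value.

Next we label some of the digit positions $i=1,2,\dots$ by pairs $(k,l)$, independently of $P$. We require that every pair is used infinitely often, that a label $(k,l)$ at position $i$ has $k\le i$, and that the number $\kappa(i)$ of labelled positions up to $i$ satisfies

$$2^{\kappa(i)}\le 2^i\,\omega(2^{-i}). \tag{4.2}$$

The right side is at least 1 and increases to infinity by (4.1). So all three requirements are met if the labels are placed sparsely enough. Put $\beta_i(\theta)=\varepsilon a_{kl}(\theta)$ if position $i$ has label $(k,l)$, and $\beta_i=0$ if it has no label.

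Let $F_\theta$ be the distribution function of $\sum_i\xi_i2^{-i}$, where the digits $\xi_i\in\{0,1\}$ are independent with $\Pr(\xi_i=0)=(1+\beta_i(\theta))/2$. It is an increasing homeomorphism of $[0,1]$. For $u=\sum_i u_i2^{-i}$,

$$F_\theta(u)=\sum_{i:\,u_i=1}2^{-i}\bigl(1+\beta_i(\theta)\bigr)\prod_{i'<i}\bigl(1+(-1)^{u_{i'}}\beta_{i'}(\theta)\bigr). \tag{4.3}$$

Define an increasing homeomorphism $\rho_\theta$ of $[0,\infty)$ by $\rho_\theta(0)=0$ and

$$\rho_\theta\bigl(2^\nu(1+u)\bigr)=2^\nu\bigl(1+F_\theta(u)\bigr),\qquad \nu\in\mathbb Z,\quad 0\le u\le1 . \tag{4.4}$$

Finally, write $z_P(x)=r\theta$ with $r\ge0$ and $|\theta|=1$. The outlyingness and the depth of $x$ are
$$s(x|P)=\rho_\theta^{-1}(r),\qquad D_\omega(x|P)=\frac1{1+s(x|P)^2}.$$

**Theorem 4.1 (Depth properties).**

*(a) $D_\omega$ is a depth on $\mathcal P$. Its regions at levels in $(0,1)$ are strictly convex bodies with $C^\infty$ boundaries.*

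*(b) $D_\omega$ differs from the Mahalanobis depth by at most $8\varepsilon$.*

*(c) $|D_\omega(x|P)-D_\omega(y|P)|\le25\,\omega(|z_P(x)-z_P(y)|)$ for all $x$, $y$ and $P$.*

*(d) If $P_n\to P$ weakly in $\mathcal P$, then $D_\omega(\cdot|P_n)\to D_\omega(\cdot|P)$ uniformly.*

**Proof:** (a) A regular affine map, applied to $x$ and $P$, changes $z_P(x)$ and $Z$ by the same orthogonal matrix. It leaves $r$ and all $a_{kl}(\theta)$ unchanged. This proves affine invariance.

The $i$th term of (4.3) is $2^{-i}$ times a product of $i$ factors $1\pm\beta_{i'}$. This product differs from 1 by at most $\varepsilon i^2(1+\varepsilon)^i$, and the same bound holds for its first two derivatives along a great circle. Denote these derivatives by dots. Since $(1+\varepsilon)/2\le0.6$ and $\sum_i i^2\,0.6^i=15$,

$$|F_\theta(u)-u|,\ \ |\dot F_\theta(u)|,\ \ |\ddot F_\theta(u)|\ \le\ 15\varepsilon\le\tfrac34 . \tag{4.5}$$

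Regard the $\beta_{i'}$, $i'\le i$, as polynomials on the unit ball. Their partial derivatives of order $m$ are bounded by $i^m$, so those of the $i$th term are bounded by $i^{2m}\,0.6^i$. Hence $F_\theta(u)$ is $C^\infty$ in $\theta$.

In standardized coordinates, the region $\{s\le s_0\}$, $s_0>0$, is the star-shaped body with radial function $\rho=\rho_\theta(s_0)$. By (4.5), $\ddot\rho<\rho$, and so $\rho^2+2\dot\rho^2-\rho\ddot\rho>0$. Every section by a plane through the origin is therefore bounded by a simple closed curve of positive curvature. Any two points lie in such a plane, so the body is strictly convex.

(b) By (4.5), $|\log r-\log s|\le15\varepsilon$ for $r>0$. The function $\tau\mapsto(1+e^{2\tau})^{-1}$ is $\frac12$-Lipschitz.

(c) For $0\le u<u'\le1$, choose $i\ge1$ with $2^{1-i}\le u'-u<2^{2-i}$. Then $[u,u']$ contains a dyadic interval of length $2^{-i}$, over which $F_\theta$ grows by at least $2^{-i-\kappa(i)}$. Concavity and (4.2) give $\omega(2^{-i-\kappa(i)})\ge2^{-\kappa(i)}\omega(2^{-i})\ge2^{-i}$. Thus

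$$|u-u'|\le4\,\omega\bigl(|F_\theta(u)-F_\theta(u')|\bigr). \tag{4.6}$$

Let $z=r\theta$ and $z'=r'\theta'$ be standardized points at distance $\delta>0$. Assume first that both lie in the shell $2^\nu\le|z|\le2^{\nu+1}$, with outlyingness $s=2^\nu(1+u)$ and $s'=2^\nu(1+u')$. Then $|\theta-\theta'|\le2^{-\nu}\delta$, and (4.4) and (4.5) give
$$|F_\theta(u)-F_\theta(u')|\le2^{-\nu}|r-r'|+|F_{\theta'}(u')-F_\theta(u')|\le3\cdot2^{-\nu}\delta .$$
By (4.6) and concavity, $|s-s'|\le12\max(1,2^\nu)\,\omega(\delta)$. The derivative of $(1+s^2)^{-1}$ is at most $\min(1,1/s)$ in absolute value. So the two depths differ by at most $12\,\omega(\delta)$.

If the points share no shell, let $r<r'$. The segment between them contains a point $w$ on the outer sphere of a shell containing $z$; take $w=0$ if $z=0$. It also contains a point $w'$ on the inner sphere of a shell containing $z'$. At $w$ and $w'$ the outlyingness equals the norm, so their depths differ by at most $\min(1,\delta)\le\omega(\delta)$. Adding the bounds for $(z,w)$, $(w,w')$ and $(w',z')$ gives (c).

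(d) The maps $z_{P_n}$ converge to $z_P$ locally uniformly, so the corresponding vectors $U_n$ converge to $U$ in distribution. Fix $x\ne\mu_P$ and write $z_{P_n}(x)=r_n\theta_n$. Then $r_n\to r$, $\theta_n\to\theta$, and $\beta_i^{(n)}(\theta_n)\to\beta_i(\theta)$ for every $i$.

Dominated convergence in (4.3) shows that $\rho^{(n)}_{\theta_n}\to\rho_\theta$ pointwise. These functions are strictly increasing, so $s(x|P_n)\to s(x|P)$. The depths are equicontinuous by (c), and they vanish at infinity uniformly in $n$ because $s\ge r/2$. Hence they converge uniformly. $\square$

**Theorem 4.2 (Recovering the potentials).** *There are Borel functions $\Psi_h:(0,1]\to[0,\infty]$, $h\ge0$, not depending on $P$, such that for every $P\in\mathcal P$ and almost every $x$,*
$$f_{P,h}(x)=(\det\Sigma_P)^{-1/2}\,\Psi_h\bigl(D_\omega(x|P)\bigr)\qquad\text{for all }h>0 .$$
*The same holds for $h=0$ if $P$ has a density. In particular, the $DD$-plot of $D_\omega$ is lossless for any number of classes, any densities and any priors.*

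**Proof:** Fix $\theta$ and $\nu$, and let $r$ be uniformly distributed on $[2^\nu,2^{\nu+1})$. Write $\rho_\theta^{-1}(r)=2^\nu(1+u)$. By (4.4), $F_\theta(u)$ is uniform on $[0,1)$. Hence the digits of $u$ are distributed like $(\xi_i)$. By the strong law of large numbers, for almost every $r$ and every pair $(k,l)$,

$$\text{the frequency of zeros of }u\text{ at the positions labelled }(k,l)\text{ tends to }\frac{1+\varepsilon a_{kl}(\theta)}2 . \tag{4.7}$$

The set of points $r\theta$ where (4.7) fails is Borel and is null on every ray. By polar coordinates it is a null set.

The numbers $(k+1)^2a_{kl}(\theta)$ are the moments of the law $\tau$ of $(\theta^TU,|U|)$. This law lives on the triangle $\{(v,w):|v|\le w\le1\}$. The laws on the triangle form a compact space, on which the moment map is continuous and injective. It is therefore a homeomorphism onto a compact set of sequences.

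Given a depth value in $(0,1)$, compute $s=2^\nu(1+u)$ with $0\le u<1$, using the terminating expansion if $u$ is dyadic. Read off the numbers $a_{kl}$ from (4.7). They determine $\tau$, and by (4.3) and (4.4) they also determine $r$. For $h>0$, let the value of $\Psi_h$ be
$$(2\pi h^2)^{-d/2}\int_{\{w<1\}}\exp\left\{-\frac1{2h^2}\left(\frac{w^2}{1-w^2}-\frac{2rv}{\sqrt{1-w^2}}+r^2\right)\right\}d\tau(v,w).$$
Put $\Psi_h=0$ at depth 1, and wherever the limits in (4.7) do not exist or do not come from a law on the triangle. All these operations are Borel, and none of them refers to $P$.

At $(v,w)=(\theta^TU,|U|)$, the expression in round brackets equals $|Z-r\theta|^2$. So, wherever (4.7) holds, $\Psi_h(D_\omega(x|P))=(\det\Sigma_P)^{1/2}f_{P,h}(x)$.

Finally, set $\Psi_0=\limsup_i\Psi_{1/i}$, and recall that $f_{P,h}\to f_{P,0}$ at every Lebesgue point of the density as $h\downarrow0$. $\square$

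The theorem does not say that a multimodal density is constant on convex contours. The exceptional null set may contain almost all of a contour, in the sense of surface measure. For a Lipschitz score, the coarea formula rules this out at almost every level, and Lemma 3.2 rests on that fact.

## 5 Bayes consistency

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $P_{jn}$ be the empirical distribution of class $j$. Almost surely $P_{jn}\to P_j$ weakly, so $P_{jn}\in\mathcal P$ for large $n$. For the other samples the classifier may be defined arbitrarily. The same sample is used for the depths and for the separator.

We keep only finitely many digits of the outlyingness. Put $m=\lfloor(\log_2n)/(2q)\rfloor$ and
$$\Gamma_m=\{2^\nu(1+i2^{-m}):\ |\nu|\le m,\ 0\le i<2^m\},\qquad N=\#\Gamma_m=(2m+1)2^m .$$
Let $\hat s_j(x)$ be $s(x|P_{jn})$ rounded up to $\Gamma_m\cup\{\infty\}$. The *rounded plot* $\hat W_n$ has components $(1+\hat s_j^2)^{-1}$. It is a function of the sample $DD$-plot.

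A *polynomial rule* assigns a point $w\in[0,1]^q$ to the smallest $j$ that maximizes $g_j(w)$, where $g_1,\dots,g_q$ are polynomials.

**Theorem 5.1 (Polynomial separation).** *Let $\ell_n\to\infty$. Let $\hat g_n$ be a rule on the rounded plot of $D_\omega$ whose training error does not exceed that of any polynomial rule of degree at most $\ell_n$. Then, for all densities and priors, $R(\hat g_n\circ\hat W_n)\to R^*$ almost surely.*

The assumption holds for the best polynomial separator of degree $\ell_n$, and also for the majority vote at each point of the rounded plot.

**Proof:** We first show that the training error is uniformly close to the risk. Let $m\ge1$. For $s_0\in\Gamma_m$ the sum (4.3) is finite, and $\rho_\theta(s_0)$ is a polynomial in $\theta$ of degree at most $m^2$. For any $P\in\mathcal P$ and $z=z_P(x)\ne0$, the condition $s(x|P)\le s_0$ reads $|z|\le\rho_{z/|z|}(s_0)$. Multiplying by $|z|^{2m^2}$ turns it into

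$$A_0(x)+A_1(x)\,|z|\ge0, \tag{5.1}$$

where $A_0,A_1$ are polynomials of degree at most $2m^2$. The left side vanishes at $z=0$, so (5.1) describes the whole region.

Whether (5.1) holds is decided by the signs of $A_0$, $A_1$ and $A_0^2-A_1^2|z|^2$. These polynomials lie in a fixed vector space of dimension $M\le(4m^2+3)^d$. For $g$ in such a space, the sets $\{g\ge0\}$ have Vapnik–Chervonenkis dimension at most $M$ (Devroye et al., 1996, Theorem 13.9). Therefore the sets (5.1) pick out at most $(n+1)^{6M}$ subsets of any $n$ points.

Let $\mathcal G_n$ be the class of all classifiers obtained by taking $q$ nested sequences of $N$ such sets and labelling the resulting $(N+1)^q$ cells. This class does not depend on the data, and it contains every rule on $\hat W_n$. The shatter coefficient $S_n$ of its error sets satisfies
$$S_n\le(n+1)^{6MqN}\,q^{(N+1)^q}=e^{o(n)},$$
because $N^q\le(2m+1)^q\sqrt n$. Let $\Delta_n$ be the supremum over $\mathcal G_n$ of the absolute difference between training error and risk. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) states that $\Pr(\Delta_n>\gamma)\le8S_ne^{-n\gamma^2/32}$. By the Borel–Cantelli lemma, $\Delta_n\to0$ almost surely.

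Now let $W$ be the population $DD$-plot, and let $\gamma>0$. By Theorem 4.2, the posterior probabilities $\eta_j(X)=\Pr(Y=j|X)$ are almost surely Borel functions of $W(X)$. Polynomials are dense in $L^1$ of every probability measure on $[0,1]^q$. So there are polynomials $g_j$ with
$$\sum_{j}E\,|g_j(W(X))-\eta_j(X)|<\gamma .$$
After adding small constants, we may assume that ties among the $g_j(W(X))$ have probability zero. The excess risk of the corresponding polynomial rule $g$ is bounded by the displayed sum. Thus $R(g\circ W)<R^*+\gamma$.

By Theorem 4.1(d) and $m\to\infty$, almost surely $\hat W_n(x)\to W(x)$ for all $x$. Dominated convergence gives $R(g\circ\hat W_n)\to R(g\circ W)$. Once $\ell_n$ exceeds the degree of $g$,
$$R(\hat g_n\circ\hat W_n)\le R(g\circ\hat W_n)+2\Delta_n .$$
So the upper limit of the risk is at most $R^*+\gamma$, and $\gamma$ was arbitrary. $\square$

We can now answer the question of the introduction.

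**Theorem 5.2 (Dichotomy).** *Let $d\ge2$, and let $\omega$ be any modulus. Let $\mathcal D_\omega$ be the set of weakly continuous depths on $\mathcal P$ that satisfy, for some constant $C$,*
$$|D(x|P)-D(y|P)|\le C\,\omega\bigl(|z_P(x)-z_P(y)|\bigr)\qquad\text{for all }x,y,P .$$
*The following statements are equivalent.*

*(i) Some depth in $\mathcal D_\omega$ has a lossless $DD$-plot for every two classes with densities.*

*(ii) For some depth in $\mathcal D_\omega$, there is a classifier on the sample $DD$-plot that is Bayes consistent for every two classes with densities.*

*(iii) $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$.*

*In (ii), consistency may be understood in the weak or in the strong sense.*

**Proof:** Under (iii), Theorems 4.1, 4.2 and 5.1 give (i) and the strong form of (ii).

If (iii) fails, concavity yields $\omega(\delta)\le C'\delta$ for all $\delta$. Every depth in $\mathcal D_\omega$ is then Lipschitz. Almost surely, its sample versions converge pointwise, and they eventually have a common Lipschitz constant because $\Sigma_{P_{jn}}\to\Sigma_{P_j}$. Theorem 3.4 excludes both (i) and the weak form of (ii). $\square$

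## 6 Conclusion

Among locally Lipschitz scores that vanish at infinity and commute with point reflections, the potential has no real competitor. If the plots of such a score are always lossless, transforming their axes gives the exact pot-pot plot. This supplies a converse to the optimality theorems for elliptical classes.

The postulates of a depth function, on the other hand, cause no loss of information. Affine invariance, smooth convex regions, weak continuity and any modulus short of Lipschitz are jointly compatible with Bayes consistency for all densities.

The depth $D_\omega$ settles a question of existence, and we do not recommend it for data analysis. Its information sits in remote digits, and Theorem 5.1 gives no rate of convergence. Lemma 3.1 shows that some such sensitivity is unavoidable: near a plot with a conflicting pair, an excess risk of $\gamma$ requires a Lipschitz constant of order at least $\gamma^{-1/2}$. Which rates of convergence a depth of given Hölder regularity can achieve remains open.
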